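# Propensity score analysis with latent covariates: A direct proof that balancing the posterior mean balances the covariate's mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem behind the inclusive factor score method for propensity score (PS) analysis with a latent covariate $X$. Let $X_{WZA}$ be the mean of $X$ given its measurements $\boldsymbol W$, observed covariates $Z$ and exposure $A$. Nguyen and Stuart (2020) show, in four separate calculations, that the residual $X-X_{WZA}$ has mean zero in each exposure group, before and after weighting or matching. We obtain all four parts from one substitution in the definition of conditional expectation. The proof takes three sentences, needs only a finite mean for $X$, and covers weights and matching variables that depend on the measurements directly. One further lemma gives both of their corollaries, on mean balance and on unbiased effect estimation. The same lemma shows that, under logit exposure assignment and normal measurement error, this proxy balances the whole distribution of a scalar $X$.

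## Introduction

Weighting or matching on the PS balances the covariates from which the score is computed (Rosenbaum & Rubin, 1983). A latent covariate cannot enter that computation, so the analyst uses a proxy, and then needs a reason to believe that balance on the proxy carries over to the covariate. This paper gives a shorter derivation of one such guarantee.

### The proxy variable approach and its existing proof

Nguyen and Stuart (2020) propose the proxy $X_{WZA}=\mathrm E[X\mid\boldsymbol W,Z,A]$, and call its model-based estimate the *inclusive factor score*. Their main theorem lists four zero-mean properties of the residual $X-X_{WZA}$. Their proof, the only published one we know, starts from the residual's zero mean given $(\boldsymbol W,Z,A)$. It passes to the coarser variables $(Z,X_{WZA},A)$ by iterated expectation, and derives each remaining part from that intermediate result. The corollaries are then worked out separately for covariate and outcome, and for weighting and matching.

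### The orthogonality approach

A conditional mean is defined by the requirement that its residual be orthogonal to every bounded function of the conditioning variables. Weights, exposure indicators and indicators of matched strata are functions of these variables, and so are their products. The theorem can therefore be read off the definition, with no intermediate conditioning.

This view of conditional expectation is textbook material (e.g., Williams, 1991, Ch. 9), and we claim no novelty for it. The proxy, the four-part theorem and the original forms of Corollaries 1 and 2 belong to Nguyen and Stuart. Conditional means given proxies and exposure are also central to the weighting method of Bennett and Kallus (2019). Our contribution is the shorter derivation and the extensions that come with it.

The next section fixes notation. We then state the results, relate them to earlier work on weighting and matching functions, and compare the two proofs. All proofs are in the Appendix.

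## Setting, Notation and Key Assumptions

The exposure $A$ takes values 0 and 1, each with positive probability. The variables $X$, $Z$ and $\boldsymbol W$ may be vectors, and expectations of vectors are taken coordinatewise. We assume $\mathrm E|X|<\infty$ and write
$$O=(\boldsymbol W,Z,A),\qquad X_{WZA}=\mathrm E[X\mid O],\qquad R=X-X_{WZA}.$$
All functions are measurable, and equalities between random variables hold almost surely.

**Conditional expectation.** For integrable $U$, $\mathrm E[U\mid T]$ is by definition the almost surely unique integrable function $u(T)$ such that
$$\mathrm E\big[h(T)\{U-u(T)\}\big]=0\quad\text{for all bounded }h.\tag{D}$$
Some texts require (D) only for indicator functions $h$. This is equivalent, since a bounded function is a uniform limit of linear combinations of indicators. As usual, if $\mathrm E[U\mid T,A]=u(T,A)$, then $\mathrm E[U\mid T,A=a]$ means $u(T,a)$, which is determined almost surely within the group $A=a$.

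The Theorem needs nothing more. The rest of this section is for the corollaries.

**Scores and weights.** Let $V=(Z,X_{WZA})$ and $e=\mathrm P(A=1\mid V)$. When $0<e<1$, the inverse probability weight is $Q=A/e+(1-A)/(1-e)$. The matching variable $S$ stands for either $V$ or $e$.

**Causal assumptions.** The potential outcomes $Y^{(0)},Y^{(1)}$ are integrable, the observed outcome is $Y=Y^{(A)}$, and the average causal effect (ACE) is $\mathrm E[Y^{(1)}-Y^{(0)}]$. Statements about outcomes assume, for $a=0,1$,

- *unconfoundedness*: $A\perp\!\!\!\perp Y^{(a)}\mid Z,X$;
- *weak surrogacy*: $\boldsymbol W\perp\!\!\!\perp Y^{(a)}\mid Z,X,A$.

Weak surrogacy follows from the *strong surrogacy* condition $\boldsymbol W\perp\!\!\!\perp(A,Y^{(a)})\mid Z,X$ that Nguyen and Stuart adopt.

## Theoretical Results on $X_{WZA}$ as Proxy for $X$

The theorem below says that no bounded weighting and no grouping based on $O$ can move the residual's mean away from zero (see the Appendix for the proof).

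**Theorem.** *For every bounded scalar function $G$ of $O$ and every function $T$ of $O$,*
$$\mathrm E[GR\mid T]=0.\tag{1}$$
*In particular:*

1. $\mathrm E[R\mid Z,X_{WZA},A]=0$.
2. $\mathrm E[R\mid A=1]=\mathrm E[R\mid A=0]=\mathrm E[R]=0$.
3. $\mathrm E[GR\mid A=1]=\mathrm E[GR\mid A=0]=0$ *whenever $G=g(Z,X_{WZA},A)$ is scalar and bounded.*
4. $\mathrm E[R\mid K,A=1]=\mathrm E[R\mid K,A=0]=0$ *whenever $K=k(Z,X_{WZA})$, scalar or vector.*

Parts 1–4 are the complete conclusion of Nguyen and Stuart's theorem. Their hypotheses that $X,Z,\boldsymbol W$ have finite variances and that $G$ is positive are not needed.

The corollaries concern $X$ and the potential outcomes. Both rest on one fact: adjusting for $V$ balances the mean of any variable whose posterior mean depends only on $V$.

**Lemma.** *Let $U$ be integrable, and suppose $\mathrm E[U\mid O]$ is a function of $V$.*

1. *If $0<e<1$, then each of $\mathrm E[AQU]$ and $\mathrm E[(1-A)QU]$ equals $\mathrm E[U]$ whenever it exists.*
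2. $\mathrm E[U\mid S,A=1]=\mathrm E[U\mid S,A=0]=\mathrm E[U\mid S]$ *on the event $0<e<1$.*

Taking $U=1$ shows that $\mathrm E[AQ]=\mathrm E[(1-A)Q]=1$, so the expectations in part 1 are properly normalized weighted means. Taking $U=X$ gives mean balance on the latent covariate.

**Corollary 1.**

1. *If $0<e<1$, then $\mathrm E[AQX]=\mathrm E[(1-A)QX]=\mathrm E[X]$ whenever the weighted means exist.*
2. *On the event $0<e<1$, $\mathrm E[X\mid S,A=1]=\mathrm E[X\mid S,A=0]$, both for $S=V$ and for $S=e$.*

Existence of the weighted means is implicit in the original statement, and is automatic if $Q$ is bounded. We spell it out because finite variances do not guarantee it, as the example at the end of the Appendix shows.

Taking $U=Y^{(a)}$ gives the result on causal effects.

**Corollary 2.** *Suppose that the causal assumptions hold, $0<e<1$, and*
$$\mathrm E[Y^{(a)}\mid Z,X]=\alpha_a(Z)+\gamma_a(Z)'X,\qquad a=0,1,$$
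*with $\gamma_a$ bounded. Then matching on $S$ recovers the ACE,*
$$\mathrm E\big\{\mathrm E[Y\mid S,A=1]-\mathrm E[Y\mid S,A=0]\big\}=\mathrm{ACE},$$
*and so does weighting, whenever the weighted means exist:*
$$\mathrm E[AQY]-\mathrm E[(1-A)QY]=\mathrm{ACE}.$$

The original corollary is the case where $\gamma_0$ and $\gamma_1$ are constants. Its restriction that $X$ and $Z$ not interact in the outcome model can thus be relaxed.

## Connection to Earlier Results on Weighting and Matching Functions

This section is a by-product of the Lemma, and the results above do not depend on it.

McCaffrey, Lockwood, and Setodji (2013) and Lockwood and McCaffrey (2016) study functions of observed data that remove confounding by $X$ whatever the outcome model. Nguyen and Stuart prove only mean balance for their proxy, but see balance on five moments in simulations and leave the reason open. The Lemma suggests one: if $V$ determines the entire posterior distribution of $X$, then every integrable function of $(Z,X)$ is balanced. This happens in their logit scenarios with normal measurements.

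**Corollary 3.** *Let $X$ be scalar. Suppose that*
$$\mathrm P(A=1\mid Z,X)=\operatorname{expit}(\beta_0+\beta_xX+\beta_zZ),\qquad \boldsymbol W\mid Z,X,A\sim\mathrm N(\boldsymbol\lambda_0+\boldsymbol\lambda_xX+\boldsymbol\lambda_zZ,\ \boldsymbol\Sigma),$$
*with $\boldsymbol\Sigma$ nonsingular and $\boldsymbol\lambda_x\ne\boldsymbol 0$. Then $0<e<1$, Corollary 1 holds with any integrable $f(Z,X)$ in place of $X$, and Corollary 2 holds without its outcome model.*

The proof uses the sufficient statistic of Stefanski and Carroll (1987). Nguyen and Stuart, building on McCaffrey et al. (2013), already show that an affine function of this statistic (their $X^*$) is an exact proxy. The added observation is that, given $Z$, the proxy $X_{WZA}$ carries the same information about $X$. The result concerns the true score $e$, which a logistic regression linear in $X_{WZA}$ may only approximate.

## Discussion

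The original proof is already elementary, so the gain is one of economy. The table records what has been removed.

| | Nguyen and Stuart (2020) | This paper |
|---|---|---|
| Structure of the Theorem's proof | Four calculations, three resting on the first | One substitution |
| Tools for the Theorem | Five iterated expectations, two removals of a redundant conditioning variable, one extraction of a known factor | The definition (D) |
| Corollaries 1 and 2 | Four calculations (covariate and outcome, weighting and matching) | One lemma, applied to $X$ and to $Y^{(a)}$ |
| Balancing property of the PS | Cited | Obtained from the Lemma, with $U$ a function of $V$ |

One could also merge the original calculations into the chain $\mathrm E[GR\mid T]=\mathrm E\{G\,\mathrm E[R\mid O]\mid T\}=0$. That chain still calls on two derived rules, iterated expectation and extraction of a known factor. Each is itself proved by a substitution in (D), whereas our whole proof is a single such substitution.

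Like the original results, ours concern the true $X_{WZA}$ and the true PS. They do not address the error in estimating either one.

## Appendix

**Proof of Theorem.** For any bounded $h$, the product $h(T)G$ is a bounded function of $O$, so the definition (D) of $X_{WZA}$ gives
$$\mathrm E[h(T)\,G\,R]=0.$$
Since $GR$ is integrable, this is exactly the definition of $\mathrm E[GR\mid T]=0$. Because $X_{WZA}$ is a function of $O$, the four parts are the following cases of (1):

| Part | $G$ | $T$ |
|---|---|---|
| 1 | $1$ | $(Z,X_{WZA},A)$ |
| 2 | $1$ | $A$, or a constant |
| 3 | $g(Z,X_{WZA},A)$ | $A$ |
| 4 | $1$ | $(K,A)$ |

∎

**Proof of Lemma.** Write $\mathrm E[U\mid O]=u(V)$, $I_a=\mathbf 1\{A=a\}$ and $e_a=\mathrm E[I_a\mid V]$, so that $e_1=e$ and $e_0=1-e$. For bounded $h$,
$$\mathrm E[(I_a-e_a)\,h(V)\,U]=\mathrm E[(I_a-e_a)\,h(V)\,u(V)]=0.\tag{2}$$
The first equality is (D) for $\mathrm E[U\mid O]$. The second is (D) for $\mathrm E[I_a\mid V]$, which extends to the integrable function $h(V)u(V)$ by truncation and dominated convergence.

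(1) Put $h=\mathbf 1\{e_a\ge1/n\}/e_a$ in (2) to get
$$\mathrm E[\mathbf 1\{e_a\ge1/n\}\,I_aQU]=\mathrm E[\mathbf 1\{e_a\ge1/n\}\,U].$$
Let $n\to\infty$, applying monotone convergence to the positive and negative parts on each side. If $\mathrm E[I_aQU]$ exists, the limit reads $\mathrm E[I_aQU]=\mathrm E[U]$.

(2) The variable $\tilde U=U-\mathrm E[U\mid S]$ also satisfies the Lemma's hypothesis, because $S$ is a function of $V$. So for bounded $h$, equation (2) gives
$$\mathrm E[I_a\,h(S)\,\tilde U]=\mathrm E[e_a\,h(S)\,\tilde U]=0,$$
where the last step is (D), as $e_a$ is a bounded function of $S$. Every bounded function of $(S,A)$ has the form $I_0h_0(S)+I_1h_1(S)$, so $\mathrm E[U\mid S,A]=\mathrm E[U\mid S]$. The law of $S$ in group $a$ has density $e_a/\mathrm P(A=a)$ relative to its overall law. Hence $\mathrm E[U\mid S,A=a]=\mathrm E[U\mid S]$ almost surely on the event $e_a>0$. ∎

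**Proof of Corollary 1.** The Lemma applies to $U=X$, since $\mathrm E[X\mid O]=X_{WZA}$ is a component of $V$. ∎

**Proof of Corollary 2.** Let $\mu_a(Z,X)=\mathrm E[Y^{(a)}\mid Z,X]$. Weak surrogacy and then unconfoundedness give $\mathrm E[Y^{(a)}\mid O,X]=\mathrm E[Y^{(a)}\mid Z,X,A]=\mu_a(Z,X)$. By (D), for bounded $h$,
$$\mathrm E[h(O)Y^{(a)}]=\mathrm E[h(O)\mu_a(Z,X)].\tag{3}$$
Since $h(O)\gamma_a(Z)$ is a bounded function of $O$, (D) lets us replace $X$ by $X_{WZA}$ on the right. Thus $\mathrm E[Y^{(a)}\mid O]=\alpha_a(Z)+\gamma_a(Z)'X_{WZA}$, a function of $V$. Apply the Lemma to $U=Y^{(a)}$, which equals $Y$ when $A=a$:
$$\mathrm E[I_aQY]=\mathrm E[Y^{(a)}],\qquad \mathrm E[Y\mid S,A=a]=\mathrm E[Y^{(a)}\mid S].$$
Average the second identity over $S$. In each identity, subtract the case $a=0$ from the case $a=1$. ∎

**Proof of Corollary 3.** Let
$$c=\boldsymbol\lambda_x'\boldsymbol\Sigma^{-1}\boldsymbol\lambda_x>0,\qquad \Delta=\boldsymbol\lambda_x'\boldsymbol\Sigma^{-1}(\boldsymbol W-\boldsymbol\lambda_0-\boldsymbol\lambda_zZ)+\beta_xA.$$
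By Bayes' rule, the law of $X$ given $O$ is proportional to
$$\exp(\Delta x)\,\frac{\exp(-cx^2/2)}{1+\exp(\beta_0+\beta_xx+\beta_zZ)}\;\mathrm P(dx\mid Z).$$
Write its mean as $X_{WZA}=m(Z,\Delta)$. The Gaussian factor permits differentiation under the integral, which shows that $\partial m/\partial\Delta$ is the variance of this law.

If $\mathrm P(dx\mid Z)$ is a point mass, $Z$ alone determines the law. Otherwise $m(Z,\cdot)$ is strictly increasing, and $\Delta=\sup\{q\in\mathbb Q:m(Z,q)<X_{WZA}\}$ is a function of $V$. In both cases $V$ determines the law, so $\mathrm E[f(Z,X)\mid O]$ is a function of $V$. Equation (3) uses no outcome model, so taking $f=\mu_a$ shows the same for $\mathrm E[Y^{(a)}\mid O]$. The Lemma therefore applies to $f(Z,X)$ and to $Y^{(a)}$.

It remains to check that $0<e<1$. Given $(Z,X,A)$, $\Delta$ is normal with variance $c>0$, and $0<\mathrm P(A=1\mid Z,X)<1$. So the laws of $(Z,\Delta)$ in the two exposure groups have the same null sets, and hence so do the laws of $V$. The event $e=0$ is null in the exposed group and the event $e=1$ is null in the unexposed group, so both are null overall. ∎

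**Example (a weighted mean that does not exist).** Let $\boldsymbol W$ be constant, and for $n\ge1$ let $\mathrm P(Z=n)=2^{-n}$ and $\mathrm P(A=1\mid Z=n)=4^{-n}$. Given $Z=n$ and $A$, let $X$ take each of the values $\pm2^n$ with probability $1/4$ if $A=1$ and with probability $4^{-n}$ if $A=0$. Otherwise let $X=0$.

Then $Z$ has finite variance and $\mathrm E[X^2]\le5/2$. Given $Z$, each value of $X$ occurs in both groups, so $0<\mathrm P(A=1\mid Z,X)<1$. By symmetry $X_{WZA}=0$, so $e=4^{-Z}\in(0,1)$. Yet the positive and negative parts of $AQX$ each have expectation $\sum_n2^{-n}\cdot2^n/4=\infty$, so $\mathrm E[AQX]$ is undefined. Setting $Y^{(0)}=Y^{(1)}=X$ gives the same conclusion for $\mathrm E[AQY]$.
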